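\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\fam}{\mathcal{F}}

\begin{document}

\title{Strong Equilibria in Centralized Team Hiring with Integer Project Salaries: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A client with a limited budget collects salary requests from agents and hires the cheapest team that can carry out her project. Suppose that the salaries are integers, that they are paid per project, and that ties are broken by a fixed order. Skowron, Rzadca and Datta showed that, whenever a feasible team exists, this game has a Strong Nash Equilibrium, and that every such equilibrium hires the team that is cheapest at the agents' minimal salaries. We give a simpler proof of the whole theorem. The second assertion follows by changing one bid by one unit, and the first follows from the second by induction. We also show that, for $n$ agents, an equilibrium of this game can be found with at most $n+1$ computations of a cheapest team.
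\end{abstract}

\section{Introduction}

Think of a project that needs the skills of several contractors. Each contractor (an agent) names a salary, and the issuer of the project (the client) hires the cheapest group that can do the work, provided she can afford it. The agents may overstate their requirements, and they may agree to change their bids together. Are there bids that no group wishes to change? If so, who is hired?

Skowron, Rzadca and Datta~\cite{srd} answered both questions for their \emph{centralized setting} with \emph{project salaries}, in which bids are integers and ties are broken by a fixed order. If there is a feasible team, then a Strong Nash Equilibrium exists, and in every such equilibrium the client hires the agents she would hire under truthful bids. This is Theorem~2 in the arXiv version of their paper, and it is the result we prove here.

Their proof, the only earlier proof of this exact statement that we know, begins with existence. It sets up one inequality for the budget and one for each competing team, takes a maximal solution, and verifies by cases that no coalition can deviate. Babaioff, Nisan and Paes Leme~\cite[Theorem~4]{bnp} similarly obtain pure Nash equilibria of a related pricing game from the maximal points of a polytope. The closest predecessor of the theorem is the work of Immorlica, Karger, Nikolova and Sami on first-price path and procurement auctions~\cite{ikns,ikns2}. It concerns strong $\varepsilon$-Nash equilibria with continuous bids, so our direct comparison is with~\cite{srd}.

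We reverse the order of the two assertions. First we identify the winners, using one observation about a single agent who raises her bid. Since this works for \emph{every} vector of minimal salaries, existence follows by induction on that vector. The induction makes no comparison of the prices of two teams, and it does not need to know the equilibrium bids. Table~\ref{tab:comparison} lists the differences.

The observation about a single agent is standard: it says that the client's rule is monotone and non-bossy, the latter notion going back to Satterthwaite and Sonnenschein~\cite{ss}. Milgrom and Segal~\cite{ms} combine non-bossiness with iterated deletion of dominated bids to analyze paid-as-bid auctions with deferred-acceptance rules. Reaching an equilibrium through improving moves that only increase discrete bids is also a familiar idea (see, e.g.,~\cite{kmt}). Our contribution is the one-unit argument for the winners and the deduction of existence from it.

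After the proof we give an algorithm for finding an equilibrium with integer project salaries, given an oracle for the cheapest team. Finding an efficient algorithm was left open in~\cite{srd}. The algorithm is analyzed in the appendix and plays no role in the proof of the theorem.

\begin{table}[t]
\small
\caption{The ingredients of the two proofs (centralized setting, integer project salaries, fixed tie-breaking order).}
\label{tab:comparison}
\begin{center}
\begin{tabular}{p{2cm}|p{4.7cm}|p{4.5cm}}
 & Proof in~\cite{srd} & Proof in Section~\ref{sec:central} \\ \hline
Prices, ties and budget & Three types of inequalities, possibly exponentially many & One observation about one bid \\ \hline
Winners & A joint move to minimal salaries, which needs a further argument (Example~\ref{ex:third}) & A maximal vector of lower bids that changes the outcome \\ \hline
Existence & A maximal solution of the system, with a case analysis of deviations & Induction, from the statement about the winners
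\end{tabular}
\end{center}
\end{table}

\section{Hiring a Team as a Game: the Formal Model}\label{sec:model}

Let $N=\{1,\dots,n\}$ be the set of agents, and let $\fam$ be the family of those nonempty subsets of $N$ that can complete the project. This family is arbitrary. The client has a budget $v$, and agent $i$ has a \emph{minimal salary} $m_i>0$. A \emph{feasible team} is a set from $\fam$ together with integer salaries that are at least the minimal ones and sum to at most $v$. We take $v$ and all $m_i$ to be integers.\footnote{Rounding $v$ down and each $m_i$ up changes neither the feasible teams nor the available bids. Excluding the empty set from $\fam$ is also harmless: if it could complete the project, it would always be the cheapest team, and the theorem would be trivial.} All vectors below have positive integer entries and are compared coordinatewise.

The client's \emph{options} are the sets in $\fam$ and the set $\emptyset$, which stands for abandoning the project. Given a vector of bids $b$, we assign them the prices
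\[
p_b(S)=\sum_{i\in S}b_i \quad\text{for } S\in\fam, \qquad p_b(\emptyset)=v .
\]
Let $W(b)$ be the option of lowest price, with ties broken by a fixed linear order $\prec$ in which $\emptyset$ comes last. On $\fam$ any order will do, including the lexicographic one used in~\cite{srd}. Thus $W(b)$ is the cheapest set in $\fam$ if that set fits the budget, and is empty otherwise. In particular, if a feasible team exists, then $W(m)$ is the set of members of the cheapest feasible team. Computing $W(b)$ is one instance of the problem \textsc{Find Cheapest Feasible Team (FCFT)} of~\cite{srd}.

In the game $G(m)$, an action of agent $i$ is an integer bid $b_i\geq m_i$. If $i\in W(b)$, she is \emph{hired} and her payoff is $b_i$. Otherwise her payoff is $0$. This is the centralized game in the project salary model. Note that $m$ determines which actions are available, but it does not enter the payoffs.

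\begin{definition}
A vector of actions $d\neq b$ is a \emph{profitable deviation} from $b$ if every agent $i$ with $d_i\neq b_i$ has a strictly higher payoff at $d$ than at $b$. A vector of actions with no profitable deviation is a \emph{Strong Nash Equilibrium (SNE)}.
\end{definition}

This is the usual notion, since members of a deviating coalition who keep their actions can be left out of the coalition.

\section{Centralized Formation of Teams: Winners and Existence}\label{sec:central}

\begin{theorem}[\cite{srd}]\label{thm:main}
In the project salary model with integer salaries and a fixed tie-breaking order, every game $G(m)$ has an SNE, and every SNE $b$ of $G(m)$ satisfies $W(b)=W(m)$. In particular, if a feasible team exists, then the agents with positive payoffs in any SNE are exactly the members of the cheapest feasible team.
\end{theorem}

\begin{proof}
An option $T$ can overtake an option $S$ only if $p_b(S)-p_b(T)$ grows. Raising $b_i$ increases this difference only if $i\in S\setminus T$. Hence:
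\begin{equation}\label{eq:one}
\text{if raising $b_i$ alone changes $W$ from $S$ to $T\neq S$, then $i\in S\setminus T$.}\tag{$*$}
\end{equation}

\emph{Winners.} Let $b\geq m$ and $W(b)\neq W(m)$. Among the finitely many vectors $d$ with $m\leq d\leq b$ and $W(d)\neq W(b)$, of which $m$ is one, take a maximal one. Clearly $d\neq b$. Whenever $d_i<b_i$, maximality implies that raising $d_i$ by one changes the selected option from $W(d)$ to $W(b)$, so $i\in W(d)\setminus W(b)$ by~\eqref{eq:one}. Thus every agent with $d_i\neq b_i$ is paid at $d$ and unpaid at $b$, and $b$ is not an SNE.

\emph{Existence.} We use induction on the total number of actions in $G(m)$ that are at most $v$. If $m$ itself is an SNE, we are done. Otherwise let $d\geq m$ be a profitable deviation from $m$. Every agent with $d_i>m_i$ lies in $W(d)$, and so has $d_i\leq v$. Hence $G(d)$ arises from $G(m)$ by deleting one or more actions below $v$, and by induction it has an SNE $b$. By the first part, applied to $G(d)$, we have $W(b)=W(d)$. So each deleted action belongs to an agent $i$ who is hired at $b$, and it is lower than her payoff $b_i\geq d_i$. No profitable deviation from $b$ can use such an action. Therefore $b$ is also an SNE of $G(m)$.
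\end{proof}

To identify the winners, the proof in~\cite{srd} lets all the agents of $W(m)\setminus W(b)$ move to their minimal salaries. After this move $W(m)$ beats $W(b)$, but a third team may beat both, and then some of the deviating agents may gain nothing. Our choice of a maximal $d$ avoids this difficulty.

\begin{example}\label{ex:third}
Let $\fam$ consist of $\{1,2,3\}\prec\{1,4\}\prec\{2,4\}$, and let $v=10$ and $m=(1,1,1,3)$, so that $W(m)=\{1,2,3\}$. At $b=(3,4,4,3)$ the three prices are $11$, $6$ and $7$, so $W(b)=\{1,4\}$. If agents $2$ and $3$ move to their minimal salaries, the prices become $5$, $6$ and $4$, and agent $3$ is still not hired. The vector $d=(3,2,4,3)$ is maximal in the sense of our proof. Here only agent $2$ moves, and she is hired.
\end{example}

Both parts of the proof use integer salaries, which are the standing assumption of~\cite{srd}. The assumption cannot be dropped, because of the well-known effect of ties in first-price auctions (see, e.g.,~\cite{bnp}).

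\begin{example}\label{ex:rational}
Let $\fam$ consist of $\{1\}\prec\{2\}$, let $v=3$ and $m=(2,1)$, and allow rational bids. If agent $2$ is not hired, she gains by bidding $1$. If she is hired with $b_2<2$, she gains by any bid strictly between $b_2$ and $2$. If she is hired with $b_2\geq 2$, agent $1$ gains by bidding $2$. Thus there is not even a pure Nash equilibrium.
\end{example}

The induction in Theorem~\ref{thm:main} may take many steps. To compute an equilibrium, it is enough to raise each winner's bid once.

\begin{proposition}\label{prop:algorithm}
Under the assumptions of Theorem~\ref{thm:main}, an SNE can be found with at most $n+1$ calls to an oracle for \textsc{FCFT}, at most $n$ comparisons under $\prec$, and polynomial additional time.
\end{proposition}

\section{Conclusions}

For the centralized game with integer project salaries and a fixed tie-breaking order, the existence of a Strong Nash Equilibrium follows from the description of its winners. The proof uses only two properties of the client's rule: observation~\eqref{eq:one}, and the fact that no hired agent bids more than $v$. Consequently, for any other rule $W$ on integer bids with these two properties, $G(m)$ again has an SNE, and every SNE hires $W(m)$.

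\begin{thebibliography}{9}

\bibitem{bnp}
M.~Babaioff, N.~Nisan, and R.~Paes Leme.
Price competition in online combinatorial markets.
arXiv:1401.1559, 2014.

\bibitem{ikns}
N.~Immorlica, D.~Karger, E.~Nikolova, and R.~Sami.
First-price path auctions.
In \emph{Proceedings of EC-2005}, 2005.

\bibitem{ikns2}
N.~Immorlica, D.~Karger, E.~Nikolova, and R.~Sami.
First-price procurement auctions.
Manuscript, \texttt{users.ece.utexas.edu/\textasciitilde nikolova/papers/jv2.pdf}.

\bibitem{kmt}
G.~Kalai, R.~Meir, and M.~Tennenholtz.
Bidding games and efficient allocations.
arXiv:1311.0913, 2013.

\bibitem{ms}
P.~Milgrom and I.~Segal.
Deferred-acceptance heuristic auctions.
Working paper, 2013.

\bibitem{ss}
M.~A. Satterthwaite and H.~Sonnenschein.
Strategy-proof allocation mechanisms at differentiable points.
\emph{Review of Economic Studies}, 48(4):587--597, 1981.

\bibitem{srd}
P.~Skowron, K.~Rzadca, and A.~Datta.
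Cooperation and competition when bidding for complex projects: Centralized and decentralized perspectives.
\emph{IEEE Intelligent Systems}, 32(1):17--23, 2017.
Full version: arXiv:1402.2970.

\end{thebibliography}

\appendix

\section{Proof Deferred from the Main Text}

The algorithm follows the known approach of raising the winners' bids until competition stops them (cf.~\cite{ikns,bnp,srd}). We check that one pass gives an exact integer SNE.

\newtheorem*{propstub}{Proposition~\ref{prop:algorithm}}
\begin{propstub}
\emph{Under the assumptions of Theorem~\ref{thm:main}, an SNE can be found with at most $n+1$ calls to an oracle for \textsc{FCFT}, at most $n$ comparisons under $\prec$, and polynomial additional time.}
\end{propstub}

\begin{proof}
Compute $S=W(m)$ and start from $b=m$. For each $i\in S$ in turn, raise $b_i$ as far as possible while keeping $W(b)=S$.

Each raise takes one oracle call. Let $T$ be the option selected when $b_i$ is replaced by $v+1$; it is the best option that does not contain $i$. Changing $b_i$ preserves the ranking of the options that contain $i$, and also the ranking of those that do not. So $S$ remains selected exactly as long as it beats $T$. The largest possible raise is therefore $p_b(T)-p_b(S)$ if $S\prec T$, and one less otherwise.

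To prove correctness, we note a consequence of~\eqref{eq:one}:
\begin{equation}\label{eq:many}
\text{if $x\leq y$ and $x,y$ agree outside $W(y)$, then $W(x)=W(y)$.}\tag{$**$}
\end{equation}
Indeed, pass from $y$ to $x$ one coordinate at a time. At each step the agent concerned is hired at the higher of her two bids, so by~\eqref{eq:one} the selected option does not change.

Let $b$ be the final vector, and suppose that $d$ is a profitable deviation from it. The agents in $S$ can gain only by bidding more, and the others cannot bid less, so $d\geq b$. All the deviating agents lie in $W(d)$, so~\eqref{eq:many} gives $W(d)=W(b)=S$. Pick a deviating agent $i$; then $i\in S$. Take the vector obtained just after $i$ was processed, increase her bid by one, and call the result $x$. Her raise was the largest possible, so $W(x)\neq S$. But $x\leq d$, and both vectors agree with $m$ outside $S=W(d)$. Hence $W(x)=S$ by~\eqref{eq:many}, a contradiction.
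\end{proof}

\end{document}
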